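# Dual averaging for nonconvex distributed optimization: a sharp cubic threshold for the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steps of dual averaging tend to zero on smooth nonconvex constrained problems, but short steps do not certify stationarity. This work determines how much uniform convexity of the constraint set forces the method to find stationary points. For costs with $L$-Lipschitz gradient and step size below $2/L$, the time average of the projected-gradient residual tends to zero on every compact set that is uniformly convex of power three. The power is sharp: for every $q>3$ there is a uniformly convex body of power $q$ on which, for a suitable cost and starting point, the residual stays bounded away from zero. On convex bodies with $C^{1,1}$ boundary, and for proximal functions with Lipschitz gradient, the smallest squared residual over $T$ iterations is $\mathcal O(1/\log T)$. This order is attained on Euclidean balls whose dimension grows with $T$. Under a network-dependent step-size bound, both guarantees extend to distributed dual averaging over stochastic networks.

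## 1. Introduction

In distributed optimization, a group of agents minimizes a common cost, although each agent knows only its own part of the cost and talks only to its neighbors. In many applications the cost is nonconvex, the decision is constrained, and links fail at random. Dual averaging (Nesterov, 2009), also known as follow the regularized leader, suits this setting because the agents can mix unconstrained dual variables and enforce the constraint locally (Duchi et al., 2012; C. Liu et al., 2023).

This work asks on which constraint sets dual averaging finds stationary points of *every* smooth nonconvex cost. The difficulty is its memory. The iterate is determined by the sum of all past gradients, so it can rest at a nonstationary point until the current gradient outweighs that sum.

C. Liu et al. (2022) proved an $\mathcal O(1/t)$ bound on the smallest squared step length, both for centralized dual averaging (CDA) and for distributed dual averaging (DDA) over stochastic networks. Without constraints and with the Euclidean proximal function, this is a bound on the gradient. T. Liu et al. (2025) treated stochastic gradients in that case. With constraints, a short step does not imply near-stationarity. Anagnostides et al. (2026a) proved exponential lower bounds in potential games, and an $\exp(\mathcal O(\varepsilon^{-2}))$ upper bound for a modified scheme that skips insufficient improvements. Anagnostides et al. (2026b) then constructed a smooth cost on a box for which the continuous-time method never approaches stationarity. They also proved convergence of that method for analytic costs on polytopes.

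Curvature of the constraint set is known to improve rates in online and convex optimization (Huang et al., 2017; Kerdreux et al., 2021). We show that in the nonconvex case it decides whether dual averaging is guaranteed to work at all. The contributions are as follows.

1. For $a<2/L$, where $a$ is the step size, the average stationarity residual of CDA tends to zero on every compact set that is uniformly convex of power three. The same holds on strictly convex bodies with $C^{1,1}$ boundary (Theorem 1). The cost needs only an $L$-Lipschitz gradient.
2. For every power $q>3$ there is a uniformly convex body on which CDA can have no stationary accumulation point, however small the step size (Theorem 4).
3. On bodies with $C^{1,1}$ boundary, and for proximal functions with Lipschitz gradient, CDA reaches residual $\varepsilon$ within $\exp(\mathcal O(\varepsilon^{-2}))$ iterations (Theorem 2). This is tight on Euclidean balls of dimension $\mathcal O(\varepsilon^{-2})$ (Theorem 5).
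4. With a network-dependent step size, the guarantees hold for DDA over stochastic networks (Theorem 3).

To our knowledge, these are the first stationarity guarantees for the unmodified method that hold for every smooth cost on a class of compact constraint sets.

*Notation.* Norms are Euclidean, and $\mathbb B$ is the closed unit ball. For a closed convex set $\mathcal X$, $\Pi$ is the projection onto $\mathcal X$ and $\mathcal N(x)$ is the normal cone at $x$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2. Problem Statement

### 2.1 Optimization problem

We study

$$
\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
$$

where $\mathcal X\subset\mathbb R^m$ is compact and convex.

**Assumption 1.** Each $f_i$ is continuously differentiable near $\mathcal X$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$.

It follows that

$$
|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le \tfrac L2\|u-x\|^2,\qquad x,u\in\mathcal X. \tag{1}
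$$

Let $G=\max_{\mathcal X}\|\nabla f\|$ and $\Delta=f(x_0)-\min_{\mathcal X}f$, where $x_0$ is the starting point.

A point $x\in\mathcal X$ is *stationary* if $-\nabla f(x)\in\mathcal N(x)$. We measure stationarity by the usual projected-gradient residual (Beck, 2017),

$$
R(x)=L\,\big\|x-\Pi\big(x-\nabla f(x)/L\big)\big\| .
$$

It vanishes exactly at stationary points. Since $\Pi$ is nonexpansive, $R$ is $3L$-Lipschitz and

$$
R(x)\le \operatorname{dist}\big(-\nabla f(x),\mathcal N(x)\big)\le\|\nabla f(x)\|\le G. \tag{2}
$$

### 2.2 Constraint set

**Definition 1.** The set $\mathcal X$ is *uniformly convex of power* $q\ge2$ if there is $c>0$ such that

$$
\tfrac12(x+u)+c\|x-u\|^q\,\mathbb B\subset\mathcal X\qquad\text{for all }x,u\in\mathcal X.
$$

It is *rounded* if $\mathcal X=\mathcal X_0+\varrho\mathbb B$ for some compact convex $\mathcal X_0$ and some $\varrho>0$.

Because $\mathcal X$ is bounded, power $q$ implies every larger power. Strongly convex sets have power two, and the rounded sets are the convex bodies with $C^{1,1}$ boundary. The unit balls of the $\ell_p$ and Schatten $p$-norms have power two for $1<p\le2$. They are rounded and strictly convex for $2\le p<\infty$ (Ball et al., 1994).

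We use one consequence of each property. On a uniformly convex set, testing a normal vector against the ball in the definition gives

$$
\langle\nu,x-u\rangle\ge 2c\,\|\nu\|\,\|x-u\|^q,\qquad \nu\in\mathcal N(x),\ u\in\mathcal X. \tag{3}
$$

On a rounded set, let $v\in\mathcal N(x)$ and $v'\in\mathcal N(x')$ be unit vectors. Then $x'-\varrho v'\in\mathcal X_0$, so $x'-\varrho v'+\varrho v\in\mathcal X$. Testing $v$ against this point gives

$$
\langle v,x-x'\rangle\ge \tfrac\varrho2\|v-v'\|^2. \tag{4}
$$

### 2.3 Communication network

Agent $i$ holds $f_i$. At time $t$ the agents mix their variables through a random matrix $P_t=(p_{ij,t})$, whose off-diagonal entries vanish on absent links. We use the network model of C. Liu et al. (2022), which includes randomized gossip (Boyd et al., 2006) and independent link failures.

**Assumption 2.** Each $P_t$ is doubly stochastic and independent of the past. There is $\beta\in(0,1)$ such that $\mathbb E[P_t^\top P_t]-\mathbf 1\mathbf 1^\top/n\preceq\beta^2 I$ for all $t$.

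## 3. Dual Averaging over Curved Constraint Sets

Fix $a>0$. A *proximal function* is a differentiable, $a^{-1}$-strongly convex function $d:\mathbb R^m\to\mathbb R$. The starting point $x_0$ is its minimizer over $\mathcal X$. The map

$$
\psi(z)=\operatorname*{argmin}_{x\in\mathcal X}\{\langle z,x\rangle+d(x)\}
$$

is $a$-Lipschitz. For the *Euclidean* proximal function $d(x)=\|x-x_0\|^2/(2a)$, it is $\psi(z)=\Pi(x_0-az)$.

To prepare for the distributed case, we allow errors in the gradients:

$$
x_t=\psi(z_t),\qquad z_{t+1}=z_t+\nabla f(x_t)+e_t,\qquad z_0=0, \tag{5}
$$

where $\|e_t\|\le\eta_t$. Put $H=\sum_{t\ge0}\eta_t^2$. CDA is the case $\eta_t\equiv0$.

**Theorem 1.** *Let Assumption 1 hold, and let $a<2/L$ and $H<\infty$. Suppose that $\mathcal X$ is either*

*(i) uniformly convex of power three, or*

*(ii) rounded and strictly convex.*

*Then the sequence (5) satisfies*

$$
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}R(x_t)=0 .
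$$

*In particular, it has a stationary accumulation point.*

**Theorem 2.** *Let Assumption 1 hold, and let $a<2/L$ and $H<\infty$. Suppose that $\mathcal X$ is rounded and that $\nabla d$ is $L_d$-Lipschitz on $\mathcal X$. Put $\hat R_t=\min\{G,\,R(x_t)+3\eta_t\}$, which equals $R(x_t)$ for CDA. Then*

$$
\min_{1\le t\le T}\hat R_t^{\,2}\le\frac{C(1+H)}{\log T},\qquad T\ge2,
$$

*where $C$ depends only on $a$, $L$, $L_d$, $\varrho$, $G$, $\Delta$ and $\|\nabla d(x_0)\|$.*

**Remark 1.** Theorem 1 covers all $\ell_p$ and Schatten $p$-balls with $1<p<\infty$. Its case (i) allows corners. Theorem 2 allows flat faces, so it applies to $\mathcal X_0+\varrho\mathbb B$ for every compact convex $\mathcal X_0$. Neither theorem asserts convergence of the last iterate.

**Remark 2.** The power three arises as follows. On the time scale of the dual variable, the iterates approach a curve along which $f$ is constant. Uniform convexity of power $q>2$, combined with (1), makes this curve Hölder continuous with exponent $1/(q-2)$. For $q<3$ the exponent exceeds one, so the curve is a point. At $q=3$ an additional cancellation gives the same conclusion.

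### Proof of Theorem 1

We first establish two lemmas. By optimality in (5),

$$
\nu_t:=-z_t-\nabla d(x_t)\in\mathcal N(x_t).
$$

Write

$$
h_t=x_{t+1}-x_t,\qquad \omega_t=\langle\nu_{t+1}-\nu_t,h_t\rangle\ge0,\qquad \rho_t=\|\nu_t\|,
$$

and put $v_t=\nu_t/\rho_t$ when $\rho_t>0$. The first lemma is the descent inequality of C. Liu et al. (2022), with the normal-cone term $\omega_t$ retained.

**Lemma 1.** *Let $\mu=1/a-L/2>0$. For every $T$,*

$$
\sum_{t<T}\Big(\frac\mu2\|h_t\|^2+\omega_t\Big)\le\Delta+\frac1{2\mu}\sum_{t<T}\eta_t^2 .
$$

*If $H<\infty$, then $f(x_t)$ converges and $h_t\to0$. If $\mathcal X$ is rounded and $\rho_t\rho_{t+1}>0$, then $\omega_t\ge\frac\varrho2\rho_t\|v_{t+1}-v_t\|^2$.*

*Proof.* Strong convexity of $d$ gives

$$
-\langle\nabla f(x_t)+e_t,h_t\rangle=\langle\nabla d(x_{t+1})-\nabla d(x_t),h_t\rangle+\omega_t\ge\|h_t\|^2/a+\omega_t .
$$

By (1) and Young's inequality,

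$$
f(x_{t+1})+\tfrac\mu2\|h_t\|^2+\omega_t\le f(x_t)+\eta_t^2/(2\mu).
$$

Summing proves the bound. When $H<\infty$, the sequence $f(x_t)+\sum_{\tau\ge t}\eta_\tau^2/(2\mu)$ is nonincreasing and bounded below, so $f(x_t)$ converges. The last claim follows from (4). ∎

**Lemma 2.** *Let $\mathcal X$ be uniformly convex of power three, and let $J$ be an open interval. Suppose that $\gamma:J\to\mathcal X$ is continuous, that $W:J\to\mathbb R^m\setminus\{0\}$ is differentiable, and that*

$$
W(\sigma)\in\mathcal N(\gamma(\sigma)),\qquad W'(\sigma)=-\nabla f(\gamma(\sigma)),\qquad f\circ\gamma\ \text{is constant}.
$$

*Then $\gamma$ is constant.*

*Proof.* Fix a compact subinterval of $J$, on which $\|W\|$ is bounded below. Let $I$ be an interval inside it, and put $D=\operatorname{diam}\gamma(I)$. Since $f\circ\gamma$ is constant, (1) gives

$$
|\langle\nabla f(\gamma(\tau)),\gamma(\sigma)-\gamma(\tau)\rangle|\le LD^2/2,\qquad \sigma,\tau\in I.
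$$

For $\sigma_1<\sigma_2$ in $I$, inequality (3) therefore yields

$$
\begin{aligned}
c\|\gamma(\sigma_2)-\gamma(\sigma_1)\|^3
&\le\langle W(\sigma_2)-W(\sigma_1),\gamma(\sigma_2)-\gamma(\sigma_1)\rangle\\
&=-\int_{\sigma_1}^{\sigma_2}\langle\nabla f(\gamma(\tau)),\gamma(\sigma_2)-\gamma(\sigma_1)\rangle\,d\tau\ \le\ L|I|D^2 .
\end{aligned}
$$

Taking the supremum gives $D\le L|I|/c$. Thus $\gamma$ and $W'$ are locally Lipschitz.

At each point $\tau$ where $\gamma$ is differentiable, the function $\langle W(\tau),\gamma(\cdot)\rangle$ is maximal, so $\langle W(\tau),\gamma'(\tau)\rangle=0$. Also $\langle W'(\tau),\gamma'(\tau)\rangle=0$, because $f\circ\gamma$ is constant.

Almost every point is a differentiability point of both $\gamma$ and $W'$. Fix one and translate it to $0$. The two orthogonality relations give

$$
E(\sigma):=\langle W(0),\gamma(0)-\gamma(\sigma)\rangle=-\int_0^\sigma\langle W(0)-W(\tau)+\tau W'(\tau),\gamma'(\tau)\rangle\,d\tau .
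$$

We have $W(0)-W(\tau)+\tau W'(\tau)=\frac{\tau^2}2W''(0)+o(\tau^2)$. Integration by parts gives $\int_0^\sigma\tau^2\gamma'(\tau)\,d\tau=\frac{\sigma^3}3\gamma'(0)+o(|\sigma|^3)$. Hence

$$
E(\sigma)=-\tfrac{\sigma^3}6\langle W''(0),\gamma'(0)\rangle+o(|\sigma|^3).
$$

The leading term is odd, so $E(\sigma)+E(-\sigma)=o(|\sigma|^3)$. By (3), this sum is at least $c\|\gamma'(0)\|^3|\sigma|^3+o(|\sigma|^3)$. Therefore $\gamma'(0)=0$. So $\gamma'=0$ almost everywhere, and $\gamma$ is constant. ∎

We now prove the theorem. Fix $\varepsilon>0$ and put $\delta=\varepsilon/(12L)$. Divide time into epochs by setting $\tau_0=0$ and

$$
\tau_{k+1}=\inf\{t>\tau_k:\|x_t-x_{\tau_k}\|>\delta\},\qquad \ell_k=\tau_{k+1}-\tau_k .
$$

If $\tau_{k+1}=\infty$, then epoch $k$ is the last one. Call epoch $k$ *bad* if $R(x_{\tau_k})\ge\varepsilon$. Throughout any other epoch, $R(x_t)\le5\varepsilon/4$.

*Step 1: a bad epoch satisfies $\ell_k\le C_\varepsilon(1+\|z_{\tau_k}\|)$.*

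Let $t=\tau_k<s<\tau_{k+1}$. The normal cone $\mathcal N(x_s)$ contains

$$
\frac{\nu_s}{s-t}=-\frac{z_t+\nabla d(x_s)}{s-t}-\frac1{s-t}\sum_{\tau=t}^{s-1}\big(\nabla f(x_\tau)+e_\tau\big).
$$

By (2),

$$
\frac{3\varepsilon}4\le R(x_s)\le\frac{\|z_t\|+\max_{\mathcal X}\|\nabla d\|}{s-t}+2L\delta+\sqrt{\frac H{s-t}} .
$$

Since $2L\delta=\varepsilon/6$, this bounds $s-t$ as claimed. In particular, bad epochs are finite.

*Step 2: $\ell_{k-1}/(1+\|z_{\tau_k}\|)\to\infty$ as $k\to\infty$ through bad epochs.*

Suppose instead that the ratio is bounded along a sequence of bad epochs $k_j\to\infty$. Put $t_j=\tau_{k_j}$ and $\Lambda_j=\|z_{t_j}\|$. Since $h_t\to0$, we have $\ell_{k_j-1}\to\infty$, and so $\Lambda_j\to\infty$.

Extend $z_t$ by zero to $t<0$, interpolate it linearly, and define

$$
W_j(\sigma)=-z_{t_j+\sigma\Lambda_j}/\Lambda_j,\qquad \sigma\in\mathbb R .
$$

These maps are $(G+\sqrt H)$-Lipschitz, and $\|W_j(0)\|=1$. Along a subsequence they converge locally uniformly to a map $W$. Let $J$ be the component of $\{W\ne0\}$ that contains $0$.

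In both cases $\mathcal X$ is strictly convex. So for $\sigma\in J$ the function $\langle W(\sigma),\cdot\rangle$ has a unique maximizer $\gamma(\sigma)$ on $\mathcal X$, and $\gamma$ is continuous. Each $x_t$ maximizes $\langle -z_t/\Lambda_j,\cdot\rangle-d/\Lambda_j$. It follows that

$$
x_{t_j+\lfloor\sigma\Lambda_j\rfloor}\to\gamma(\sigma)\quad\text{locally uniformly on }J. \tag{6}
$$

The time indices in (6) tend to infinity, because the corresponding dual norms do. Since $e_t\to0$ and $f(x_t)$ converges, we obtain $W'=-\nabla f(\gamma)$ on $J$, with $f\circ\gamma$ constant.

In case (i), Lemma 2 shows that $\gamma$ is constant. In case (ii), a compact subinterval of $J$ corresponds to $\mathcal O(\Lambda_j)$ iterations, on which $\rho_t\ge c\Lambda_j$. Over those iterations, the Cauchy–Schwarz inequality and Lemma 1 give

$$
\Big(\sum_t\|v_{t+1}-v_t\|\Big)^2\le C\sum_t\rho_t\|v_{t+1}-v_t\|^2\le C\sum_t\omega_t\to0 .
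$$

Thus the direction of $W$ is constant, and again $\gamma$ is constant.

Write $\gamma\equiv x^*$. Then $R(x^*)\ge\varepsilon$, and $W(\sigma)=W(0)-\sigma\nabla f(x^*)$ on $J$. Suppose $J$ had a finite left endpoint $\sigma_-<0$. Then $W(\sigma_-)=0$, so

$$
-\nabla f(x^*)=W(0)/|\sigma_-|\in\mathcal N(x^*),
$$

contradicting $R(x^*)\ge\varepsilon$. Hence $J\supset(-\infty,0]$.

Since $\ell_{k_j-1}/\Lambda_j$ is bounded, (6) now shows that both $x_{\tau_{k_j-1}}$ and $x_{\tau_{k_j}}$ tend to $x^*$. This is impossible, because they are more than $\delta$ apart.

*Step 3: conclusion.*

By Steps 1 and 2, $\ell_k/\ell_{k-1}\to0$ through bad epochs. If a bad epoch starts before $T$, its predecessor lies in $[0,T]$. So bad epochs contain only $o(T)$ of the first $T$ iterations. Since $R\le G$, the upper limit of the average residual is at most $5\varepsilon/4$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

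### Proof of Theorem 2

For each $t$, write

$$
\nu_{t+1}-\nu_t=(\rho_{t+1}-\rho_t)v+\zeta_t,\qquad\|v\|=1 .
$$

If $\rho_t\rho_{t+1}>0$, take $v=v_{t+1}$ and $\zeta_t=\rho_t(v_{t+1}-v_t)$. Otherwise take $\zeta_t=0$. In all cases $\|\zeta_t\|^2\le2\rho_t\omega_t/\varrho$. Moreover, $(\rho_{t+1}-\rho_t)v\in\mathcal N(x_{t+1})$ whenever $\rho_{t+1}\ge\rho_t$.

Define

$$
b_t=\|\zeta_t\|+(L+L_d)\|h_t\|+\eta_t+3\eta_{t+1}.
$$

The recursion (5) and Lemma 1 give

$$
\|\nabla f(x_{t+1})+(\rho_{t+1}-\rho_t)v\|+3\eta_{t+1}\le b_t,\qquad
B:=\sum_{t\ge0}\frac{b_t^2}{1+\rho_t}\le C(1+H). \tag{7}
$$

Suppose $0<\varepsilon<\hat R_t$ for $1\le t\le T$. In particular, $\varepsilon<G$. We claim that

$$
\rho_{t+1}\le\rho_t-\frac\varepsilon2+\frac{8Gb_t^2}{\varepsilon^2},\qquad 0\le t<T. \tag{8}
$$

First let $b_t\le\varepsilon/2$. If $\rho_{t+1}\ge\rho_t$, then (2) and (7) give $\hat R_{t+1}\le b_t$, a contradiction. So $\rho_{t+1}<\rho_t$, and

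$$
\varepsilon<\|\nabla f(x_{t+1})\|+3\eta_{t+1}\le\rho_t-\rho_{t+1}+\varepsilon/2 .
$$

Now let $b_t>\varepsilon/2$. Then (7) gives

$$
\rho_{t+1}-\rho_t+\varepsilon/2\le 3G/2+b_t\le8Gb_t^2/\varepsilon^2 .
$$

This proves (8).

With $\alpha_t=8Gb_t^2/(\varepsilon^2(1+\rho_t))$, inequality (8) reads

$$
1+\rho_{t+1}\le(1+\alpha_t)(1+\rho_t)-\varepsilon/2 .
$$

Divide by $\prod_{\tau\le t}(1+\alpha_\tau)$, which is at most $\exp(8GB/\varepsilon^2)$, and sum over $t<T$. This gives

$$
T\varepsilon/2\le(1+\rho_0)\exp(8GB/\varepsilon^2).
$$

Hence $\varepsilon^2\log T\le2G(1+\rho_0)+8GB$, where $\rho_0=\|\nabla d(x_0)\|$. Let $\varepsilon$ increase to $\min_{1\le t\le T}\hat R_t$. ∎

## 4. Distributed Dual Averaging over Curved Constraint Sets

We consider the DDA algorithm analyzed by C. Liu et al. (2022, 2023), without modification.

**Algorithm 1 (DDA).** Each agent $i$ sets $x_{i,0}=x_0$, $z_{i,0}=0$ and $s_{i,0}=\nabla f_i(x_0)$. For $t\ge0$ it computes

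$$
\begin{aligned}
z_{i,t+1}&=\sum_jp_{ij,t}\,(z_{j,t}+s_{j,t}),\\
x_{i,t+1}&=\psi(z_{i,t+1}),\\
s_{i,t+1}&=\sum_jp_{ij,t}\,s_{j,t}+\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t}).
\end{aligned}
$$

### 4.1 Analysis setup

Let $\bar z_t$ and $\bar s_t$ be the averages over the agents, and put $y_t=\psi(\bar z_t)$. Double stochasticity gives

$$
\bar s_t=\frac1n\sum_i\nabla f_i(x_{i,t}),\qquad \bar z_{t+1}=\bar z_t+\bar s_t .
$$

Thus $(y_t,\bar z_t)$ satisfies (5) with

$$
e_t=\bar s_t-\nabla f(y_t),\qquad\eta_t^2=\frac{L^2}n\sum_i\|x_{i,t}-y_t\|^2 .
$$

Let $\Gamma^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2$. The next lemma is a version of the consensus estimate of C. Liu et al. (2022), with an explicit step size.

**Lemma 3.** *Under Assumptions 1 and 2, if $aL\le(1-\beta)^2/6$, then $\mathbb E H\le\Gamma^2+L\Delta$.*

*Proof.* Let $Z_t$ and $S_t$ stack the vectors $z_{i,t}-\bar z_t$ and $s_{i,t}-\bar s_t$. Fix $T$, and define

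$$
A_Z^2=\frac1n\sum_{t\le T}\mathbb E\|Z_t\|^2,\qquad
A_S^2=\frac1n\sum_{t\le T}\mathbb E\|S_t\|^2,\qquad
A_x^2=\frac1n\sum_{t<T}\sum_i\mathbb E\|x_{i,t+1}-x_{i,t}\|^2 .
$$

Assumption 2 and Minkowski's inequality give

$$
A_Z\le\beta(A_Z+A_S),\qquad A_S\le\Gamma+\beta A_S+LA_x .
$$

Since $\psi$ is $a$-Lipschitz, $\sum_{t\le T}\mathbb E\eta_t^2\le a^2L^2A_Z^2$. Lemma 1, with $\mu\ge1/(2a)$, then gives

$$
\Big(\sum_{t<T}\mathbb E\|y_{t+1}-y_t\|^2\Big)^{1/2}\le2\sqrt{a\Delta}+2a^2LA_Z .
$$

Adding the distances from $x_{i,t}$ to $y_t$ and from $x_{i,t+1}$ to $y_{t+1}$ yields $A_x\le2\sqrt{a\Delta}+3aA_Z$. Therefore

$$
(1-\beta)^2A_Z\le\Gamma+2L\sqrt{a\Delta}+3aLA_Z .
$$

The step-size condition implies $aLA_Z\le(\Gamma+2L\sqrt{a\Delta})/3$. Square this bound and let $T\to\infty$. ∎

### 4.2 Rate of convergence

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $aL\le(1-\beta)^2/6$. Then $\sum_t\sum_i\|x_{i,t}-y_t\|^2<\infty$ almost surely, and the following statements hold.*

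*(i) If $\mathcal X$ is as in Theorem 1, then almost surely, for every agent $i$,*

$$
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}R(x_{i,t})=0 .
$$

*(ii) If $\mathcal X$ and $d$ are as in Theorem 2, then, with the constant $C$ of that theorem,*

$$
\mathbb E\min_{1\le t\le T}\Big(\frac1n\sum_{i=1}^nR(x_{i,t})\Big)^2\le\frac{C(1+\Gamma^2+L\Delta)}{\log T},\qquad T\ge2 .
$$

*Proof.* By Lemma 3, $H<\infty$ almost surely. Theorems 1 and 2 are deterministic, so they apply to $(y_t,\bar z_t)$ on each such sample path.

For (i), use $R(x_{i,t})\le R(y_t)+3L\|x_{i,t}-y_t\|$, whose last term tends to zero. For (ii), the same inequality gives

$$
\frac1n\sum_iR(x_{i,t})\le\min\{G,\,R(y_t)+3\eta_t\}.
$$

Apply Theorem 2 and take expectations. ∎

## 5. Worst-Case Examples

This section shows that the power in Theorem 1 and the rate in Theorem 2 cannot be improved. Both examples use CDA with the Euclidean proximal function. When $f_i=f$ for all $i$, every agent in DDA reproduces CDA, so the examples also apply to DDA on every network.

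### 5.1 Failure for every power above three

**Theorem 4.** *For every $q>3$ there is a convex body $\mathcal X$, in a dimension depending on $q$, that is uniformly convex of power $q$ and has the following property. For all $a,L>0$ there are $x_0\in\mathcal X$ and a cost $f$ with $L$-Lipschitz gradient such that CDA with the Euclidean proximal function satisfies*

$$
\inf_{t\ge0}R(x_t)>0 .
$$

**Remark 3.** As in Anagnostides et al. (2026b), the iterates move forever, and ever more slowly. Their example moves inside a flat face, which is unavailable here. Our iterates approach a closed curve whose velocity is orthogonal both to a normal vector and to the velocity of that normal vector. Motion along such a curve requires no decrease in the cost, while the accumulated gradient lags behind the current one.

#### Proof of Theorem 4

It suffices to treat $3<q<4$. We first construct the curve. For $q=4$ one could use the trigonometric moment curve, with its supporting function $(1-\cos(\theta-\varphi))^2$. To get below four we add lacunary oscillations, and we distribute their scales cyclically over finitely many coordinates, following an idea of Assouad (1983).

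**Lemma 4.** *Let $3<q<4$, and let $\delta=\delta(\theta,\varphi)$ be the distance from $\theta-\varphi$ to $2\pi\mathbb Z$. For some $N$ there are $2\pi$-periodic maps $w\in C^2(\mathbb R,\mathbb R^N)$ and $\xi\in C^1(\mathbb R,\mathbb R^N)$ such that, for all $\theta,\varphi$:*

*(a) $c\delta\le\|\xi(\theta)-\xi(\varphi)\|\le C\delta$;*

*(b) $\langle w(\theta),\xi(\theta)-\xi(\varphi)\rangle\ge c\delta^q$;*

*(c) $|\langle w(\theta)+w'(\theta),\xi(\varphi)-\xi(\theta)\rangle|\le C\delta^2$;*

*(d) $\langle w(\theta)+w'(\theta),\xi(\theta+\pi/2)-\xi(\theta)\rangle\ge1$.*

*Proof.* Say that a function of two variables has *finite rank* if it is a finite sum of products of functions of one variable. Put $\alpha=q-3\in(0,1)$. For an integer $M\ge1$, define

$$
k(\sigma,\tau)=\sum_{\substack{i,j\ge0\\ i\equiv j\ (\mathrm{mod}\ M)}}2^{-(i+j)\alpha/2}\big[\sin(2^i\sigma-2^j\tau)-\kappa_{ij}\big],
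$$

where

$$
\kappa_{ii}=0,\qquad \kappa_{ij}=\sin((2^i-2^j)\tau)\ \ (i<j),\qquad \kappa_{ij}=\sin((2^i-2^j)\sigma)\ \ (i>j).
$$

The series converges absolutely and uniformly. On each residue class modulo $M$, the first sines sum to a function of rank at most two, by the subtraction formula. The terms $\kappa_{ij}$ sum to a function of $\sigma$ plus a function of $\tau$. So $k$ is a finite sum of products of continuous functions.

The terms with $i=j$ sum to $\sum_j2^{-j\alpha}\sin(2^j(\sigma-\tau))$. For $i\ne j$, the bracket is at most $\min\{2,\,2^{\min(i,j)}|\sigma-\tau|\}$ in absolute value. The terms with $i\neq j$ therefore contribute at most

$$
\frac2{2^{M\alpha/2}-1}\sum_{i\ge0}2^{-i\alpha}\min\{2,2^i|\sigma-\tau|\}\le\epsilon_M|\sigma-\tau|^\alpha ,
$$

where $\epsilon_M\to0$ as $M\to\infty$.

Next define

$$
K_0(\theta,\varphi)=\int_\varphi^\theta\int_\tau^\theta(\theta-\sigma)\,k(\sigma,\tau)\,d\sigma\,d\tau .
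$$

Integrating each product separately shows that $K_0$ has finite rank. It is $C^1$ in $\varphi$ and $C^2$ in $\theta$, with

$$
\partial_\theta K_0=\int_\varphi^\theta\int_\tau^\theta k(\sigma,\tau)\,d\sigma\,d\tau,\qquad \partial_\theta^2K_0=\int_\varphi^\theta k(\theta,\tau)\,d\tau .
$$

Put $s=\theta-\varphi$. For $0<|s|\le2\pi$, we obtain $|K_0|+|\partial_\theta K_0|\le Cs^2$ and

$$
K_0(\theta,\varphi)\ge\sum_{j\ge0}2^{-jq}\Big(\cos(2^js)-1+\tfrac12(2^js)^2\Big)-\epsilon_M|s|^q .
$$

Every summand is nonnegative. A summand with $2^j|s|\in[\pi,2\pi]$ is at least $2(|s|/2\pi)^q$. So we can fix $M$ such that $K_0\ge c|s|^q$ for $|s|\le2\pi$.

To make the kernel periodic, take a smooth, nonnegative, $2\pi$-periodic function $\chi$ that vanishes near $\pi$ and is positive on $[-3\pi/4,3\pi/4]$. Define $K_1=\chi(\theta)\chi(\varphi)K_0(\theta,\varphi)$ on $[-\pi,\pi]^2$, and extend it periodically. Set

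$$
K(\theta,\varphi)=K_1(\theta,\varphi)+K_1(\theta+\pi,\varphi+\pi)+A\big(1-\cos(\theta-\varphi)\big)^2,\qquad A\ge1 .
$$

This kernel has finite rank and the same regularity as $K_0$. It satisfies

$$
K\ge c\delta^q,\qquad |K|+|\partial_\theta K|\le C\delta^2 .
$$

For the lower bound, one of the first two terms suffices when $\delta\le\pi/2$, and the last term suffices otherwise. At $\varphi=\theta+\pi/2$, the last term contributes $-A$ to $K+\partial_\theta K$. Choose $A$ so large that $K+\partial_\theta K\le-1$ there for all $\theta$.

Write $K(\theta,\varphi)=-\langle w(\theta),\xi(\varphi)\rangle$ with the least possible number of coordinates. The coordinates of $\xi$ are then linearly independent, so those of $w$ are linear combinations of sections $K(\cdot,\varphi)$. Hence $w$ is periodic and $C^2$. In the same way, $\xi$ is periodic and $C^1$.

Since $K$ and $\partial_\theta K$ vanish on the diagonal, $\langle w(\theta),\xi(\theta)\rangle=\langle w'(\theta),\xi(\theta)\rangle=0$. Thus the inner product in (b) equals $K$, and those in (c) and (d) equal $-(K+\partial_\theta K)$. To obtain (a), append the coordinates $(\cos\theta,\sin\theta)$ to $\xi$ and two zeros to $w$. ∎

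We also use Whitney's extension theorem in the following form (Whitney, 1934; Le Gruyer, 2009). Suppose that points $p_t$, numbers $F_t$ and vectors $g_t$ satisfy, for all indices $s,t$,

$$
\|g_s-g_t\|\le M\|p_s-p_t\|,\qquad |F_s-F_t-\langle g_t,p_s-p_t\rangle|\le M\|p_s-p_t\|^2 . \tag{9}
$$

Then there is a function $F:\mathbb R^m\to\mathbb R$ with $F(p_t)=F_t$ and $\nabla F(p_t)=g_t$, whose gradient is $CM$-Lipschitz for an absolute constant $C$. We call the least $M$ in (9) the *Whitney constant* of the data $(F_t,g_t)$. It is a seminorm on such data.

*Step 1: the body.*

For real $t\ge1$, put $r_t=t^{-1/4}$ and

$$
p_t=\big(\xi(\log t),\ r_t,\ -r_t^2/2\big),\qquad W_t=\big(w(\log t),\ r_t,\ 1\big).
$$

These vectors lie in $\mathbb R^{N+2}$. By (a) and (b), there is $c_0>0$ such that

$$
\langle W_t,p_t-p_s\rangle\ge c\,\delta(\log t,\log s)^q+\tfrac12(r_t-r_s)^2\ge c_0\|p_t-p_s\|^q .
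$$

Define

$$
\Phi(x)=\sup_{t\ge1}\big\{c_0\|x-p_t\|^q+\langle W_t,x-p_t\rangle\big\},\qquad\mathcal X=\{\Phi\le0\}.
$$

Then $\mathcal X$ is compact and convex, $p_t\in\mathcal X$, and $W_t\in\mathcal N(p_t)$.

For $x,u\in\mathcal X$, Clarkson's inequality

$$
\Big\|\frac{y+y'}2\Big\|^q+\Big\|\frac{y-y'}2\Big\|^q\le\frac{\|y\|^q+\|y'\|^q}2
$$

gives $\Phi((x+u)/2)\le-c_02^{-q}\|x-u\|^q$. Since $\Phi$ is Lipschitz on bounded sets, $\mathcal X$ is uniformly convex of power $q$.

The points $p_t$ are well separated. By (a) and the definition of $r_t$,

$$
\|p_s-p_t\|\ge
\begin{cases}
c\,(s-t)/t, & t<s\le2t,\\
c\,t^{-1/4}, & s>2t .
\end{cases} \tag{10}
$$

In particular, $\|p_s-p_t\|\ge c/\min(s,t)$ for distinct integers $s,t$.

*Step 2: the cost.*

Let $t_0$ be a positive integer, to be chosen. For integers $t\ge t_0$, define

$$
V_t=\big((w+w')(\log t),\ 3r_t/4,\ 1\big),\qquad \widetilde V_t=(t+1-t_0)W_{t+1}-(t-t_0)W_t,
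$$

$$
h_t=p_{t+1}-p_t,\qquad B_t=\sum_{\tau\ge t}\|h_\tau\|^2 .
$$

We estimate the Whitney constants of three sets of data on these points. The constants $C$ do not depend on $t_0$.

*The data $(r_t^2/8,\,-V_t)$ have constant at most $C$.* The first inequality in (9) follows from (a) and $w\in C^2$. The second follows from (a), (c) and the identity

$$
\frac{r_s^2-r_t^2}8+\langle V_t,p_s-p_t\rangle=\langle(w+w')(\log t),\xi(\log s)-\xi(\log t)\rangle-\frac38(r_s-r_t)^2 .
$$

*The data $(0,\,V_t-\widetilde V_t)$ have constant at most $Ct_0$.* The vector $V_t$ is the derivative of $tW_t$ with respect to $t$. The derivatives of $V_t$ and $W_t$ are $\mathcal O(1/t)$. Hence $\|V_t-\widetilde V_t\|\le Ct_0/t$, and the claim follows from (10).

*The constant of the data $(B_t,\,-h_t)$ tends to zero as $t_0\to\infty$.* We have $\|h_t\|+B_t\le C/t$. For pairs with $s>2t$, (10) therefore gives (9), in both orders, with $M\le Ct^{-1/2}$.

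For the remaining pairs, note that $t\,dp_t/dt$ is bounded and uniformly continuous as a function of $\log t$. Therefore $\|h_{t+1}-h_t\|=o(1/t)$. If $t<s\le2t$, it follows that

$$
\|h_\sigma-h_\tau\|\le o(1)\,(s-t)/t,\qquad \sigma,\tau\in\{t,\dots,s\},
$$

where $o(1)$ refers to $t\to\infty$. For $\sigma\in\{t,s\}$, this gives

$$
|B_s-B_t+\langle h_\sigma,p_s-p_t\rangle|=\Big|\sum_{\tau=t}^{s-1}\langle h_\sigma-h_\tau,h_\tau\rangle\Big|\le o(1)\Big(\frac{s-t}t\Big)^2 .
$$

Together with (10), these two estimates prove the claim.

Now add the third set of data to $\kappa$ times the sum of the first two. Choose $t_0$ large, and then $\kappa>0$ small. Whitney's theorem gives a function $F$ whose gradient is $aL$-Lipschitz and satisfies

$$
\nabla F(p_t)=-h_t-\kappa\widetilde V_t\qquad\text{for all integers }t\ge t_0 .
$$

Set $f=F/a$ and $x_0=p_{t_0}$.

*Step 3: the trajectory.*

Put $u_t=p_t+\kappa(t-t_0)W_t$. Then

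$$
u_{t_0}=x_0,\qquad \Pi(u_t)=p_t,\qquad u_{t+1}=u_t-a\nabla f(p_t).
$$

So the iterates of CDA are exactly $x_t=p_{t_0+t}$.

Their accumulation points are the points $p(\theta)=(\xi(\theta),0,0)$, $\theta\in\mathbb R$, all of which lie in $\mathcal X$. By continuity,

$$
-a\nabla f(p(\theta))=\kappa\,\big(w(\theta)+w'(\theta),\,0,\,1\big).
$$

Property (d) gives

$$
\langle-a\nabla f(p(\theta)),\ p(\theta+\pi/2)-p(\theta)\rangle\ge\kappa>0,
$$

so no accumulation point is stationary. No iterate is stationary either, because $-\nabla f(p_t)\in\mathcal N(p_t)$ would imply $p_{t+1}=p_t$. Thus the continuous function $R$ is positive on the compact closure of the trajectory. ∎

### 5.2 The logarithmic rate on a ball

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $L>0$, $0<a\le1/L$ and $0<\varepsilon\le cL$. On the unit ball of dimension $\mathcal O(L^2/\varepsilon^2)$, there are a starting point and a cost with $L$-Lipschitz gradient and $G\le L$ such that CDA with the Euclidean proximal function satisfies*

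$$
R(x_t)>\varepsilon\qquad\text{for all }t\le\exp(cL^2/\varepsilon^2).
$$

**Remark 4.** For fixed $a$ and $L$, the constant in Theorem 2 is bounded uniformly over these examples. So the dimension-free worst-case order of the smallest squared residual on a ball is exactly $1/\log T$. The unit ball is the constraint set in the experiment of C. Liu et al. (2022), whose $\mathcal O(1/T)$ bound concerns the step length instead.

#### Proof of Theorem 5

We use a chain function of the type introduced by Carmon et al. (2020). Let $\Theta(s)=\pi/2+\arctan s$. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Define

$$
F(s_1,\dots,s_N)=-\Theta(s_1)-\sum_{j=2}^N\Psi(s_{j-1})\Theta(s_j).
$$

Then $-\pi N\le F\le0$. There is an absolute constant $C_0\ge1$ such that $-C_0\le\partial_jF\le0$ and $\nabla F$ is $C_0$-Lipschitz, since the Hessian is tridiagonal with bounded entries.

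By rescaling $f$, $a$ and $\varepsilon$, we may assume $L=C_0+1$. Put $\lambda=9\varepsilon$ and $N=\lfloor(4C_0\lambda)^{-2}\rfloor$. For $x=(x^0,\dots,x^N)\in\mathbb B$, set

$$
Q(x)=\lambda^2F(x^1/\lambda,\dots,x^N/\lambda),\qquad f(x)=Q(x)-\tfrac12\|x\|^2 ,
$$

and start at $x_0=(1,0,\dots,0)$. Then $\|\nabla Q\|\le1/4$, so $G\le5/4\le L$.

The vector $u_t=x_0-az_t$ satisfies $u_{t+1}=u_t+ax_t-a\nabla Q(x_t)$. By induction, all its coordinates are nonnegative, and

$$
\|u_t\|\ge1+at/2,\qquad x_t=u_t/\|u_t\| .
$$

*The residual is large while $x^N<\lambda$.* Let $x$ be an iterate with $x^N<\lambda$, and let $j\ge1$ be the first index with $x^j<\lambda$. Then $\partial_jQ(x)\le-\lambda/2$. The vector $p=x-\nabla f(x)/L$ satisfies $1\le\|p\|\le1+5/(4L)\le2$. Hence

$$
p^j-\|p\|x^j\ge\frac\lambda{2L}-\frac{x^j}{4L}\ge\frac\lambda{4L},
$$

and so $R(x)\ge\lambda/8>\varepsilon$.

*Reaching $x^N\ge\lambda$ requires a long path.* Let $t_0=0$, and for $j\ge1$ let $t_j$ be the first time at which $x_t^j>\lambda/2$. For $j\ge2$, we have $\partial_jQ(x)=0$ whenever $x^j=0$ and $x^{j-1}\le\lambda/2$. Thus $x_t^j=0$ for all $t\le t_{j-1}$. If $x_T^N\ge\lambda$, it follows that $t_0<t_1<\dots<t_N\le T$ and

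$$
\sum_{t<T}\|h_t\|\ge N\lambda/2 .
$$

*A long path takes exponential time.* Since the iterates are unit vectors,

$$
-a\langle\nabla f(x_t),h_t\rangle=\langle u_{t+1}-u_t,h_t\rangle=\tfrac12\big(\|u_t\|+\|u_{t+1}\|\big)\|h_t\|^2\ge\|u_t\|\,\|h_t\|^2 .
$$

By (1) and $aL\le1$, step $t$ lowers $f$ by at least $\|u_t\|\|h_t\|^2/(2a)$. On the sphere, $f$ varies by at most $\pi N\lambda^2$. The Cauchy–Schwarz inequality now gives

$$
\frac{N^2\lambda^2}4\le2\pi aN\lambda^2\sum_{t<T}\frac1{1+at/2}\le2\pi N\lambda^2\big(1+2\log(1+T)\big).
$$

Hence $\log(1+T)\ge N/(16\pi)-1/2$. Since $N$ has order $\varepsilon^{-2}$, the theorem follows for a sufficiently small absolute constant $c$. ∎

## 6. Conclusion

This work identified geometric conditions under which unmodified dual averaging finds stationary points of every cost with Lipschitz gradient. Uniform convexity of power three is sufficient, and no larger power is. A $C^{1,1}$ boundary is also sufficient when the proximal function has Lipschitz gradient, and the worst-case order of the smallest squared residual is then $1/\log T$. With a network-dependent step size, both guarantees hold over stochastic networks.

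Several questions remain. Theorem 1 gives no rate. The cost in Theorem 4 is only guaranteed to have a Lipschitz gradient, so smoother costs may have a different threshold. We also leave open which Hölder conditions on the boundary normal can replace the $C^{1,1}$ assumption.
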